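\documentclass[11pt,onecolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\pI}{p_E^{\text{I}}}
\newcommand{\pII}{p_E^{\text{II}}}

\begin{document}
\title{A Direct Proof That Bayes Risk Error\\ Has a Unique Stationary Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varshney and Varshney showed that the Bayes risk error of a binary likelihood ratio test, viewed as a function of the prior used to set the threshold, has a single stationary point and is smallest there. A proof of a few lines is given, starting from the definition of the test. It uses neither the receiver operating characteristic, nor the concavity of the Bayes risk, nor the optimality of the test. The same argument locates all stationary points for arbitrary likelihoods, which shows exactly what regularity the theorem needs. The nearest neighbor and centroid conditions and the high-rate distortion formula are recovered as consequences.
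\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{uppose} that a decision maker must choose between hypotheses $h_0$ and $h_1$ after one noisy observation. The prior probability of $h_0$ is $p$, but the threshold of the likelihood ratio test is set as though it were $a$, perhaps because only a few values of the prior can be stored. The extra expected cost is the Bayes risk error $d(p,a)$.

Varshney and Varshney \cite{VV2008} adopted this quantity as a distortion measure for quantizing priors. It need not be convex in $a$. Their main theorem \cite[Thm.~2]{VV2008} supplies a substitute for convexity: $d(p,\cdot)$ is stationary at just one point, and that point is a minimum. Their centroid condition and their treatment of the Lloyd-Max algorithm rest on it.

In this paper, the theorem is proved by asking which decisions change when $a$ is increased slightly. Each observation $y$ has a break-even prior $T(y)$ at which the test is tied. Moving $y$ from $h_1$ to $h_0$ changes the risk by a positive multiple of $T(y)-p$, and the observations that move are those with $T(y)$ close to $a$. The risk therefore falls while $a<p$ and rises once $a>p$. Lemma~\ref{lem:move} and Theorem~\ref{thm:a} make this precise, and together they are the entire proof.

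Previous proofs pass through global properties of the test. The one in \cite{VV2008} quotes the strict convexity and the endpoints of the flipped receiver operating characteristic (ROC), applies the mean value theorem, and analyzes signs. Varshney \cite{V2011} later identified $d$ as the Bregman divergence of the negative Bayes risk $-J$, from which $\partial d/\partial a=(p-a)J''(a)$; see \cite[Sec.~IV-A]{VV2014}. That route needs the optimality of the test, the resulting tangent-line formula, and the existence and sign of $J''$. The shortest earlier route known to us comes from scoring rules. Optimality of the test makes the mismatched risk a proper loss, and the first-order condition for properness \cite{SAM1966} makes its derivative a multiple of $a-p$ \cite[Sec.~3.2]{RW2010}. Both of the later routes start from optimality, which is itself proved by comparing two decision regions one observation at a time. We make that comparison once, between two nearby thresholds, and find that the intermediate results can all be dropped.

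The ingredients are classical. The comparison is the one behind the excess risk formula of pattern recognition \cite[Thm.~2.2]{DGL1996}. The identity it yields is a finite-difference form of the fact that the slope of the ROC equals the threshold \cite[Sec.~2.2]{VanTrees1968}, and its integrated form is an instance of Schervish's representation \cite{Schervish1989}. A related differentiation, for calibrated scores with densities, appears in \cite[App.~C]{Flores2025}. What is contributed here is the direct route to the theorem, along with a description of the stationary points that assumes no smoothness.

Section~\ref{sec:bre} contains the proof. Sections~\ref{sec:lowrate} and~\ref{sec:highrate} derive the low-rate and high-rate quantization formulas from the same identity. Examples are given in Section~\ref{sec:example}, and Section~\ref{sec:conc} concludes.

\section{Bayes Risk Error}
\label{sec:bre}

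Let $f_0$ and $f_1$ be the likelihoods under $h_0$ and $h_1$, taken as densities with respect to any common measure $dy$. Wrongly choosing $h_1$ costs $c_{10}>0$, wrongly choosing $h_0$ costs $c_{01}>0$, and correct decisions cost nothing. The likelihood ratio test designed for the prior $a\in[0,1]$ chooses $h_1$ if $c_{01}(1-a)f_1(y)>c_{10}af_0(y)$, and $h_0$ if the opposite strict inequality holds. Ties may be broken in any measurable deterministic way. If $A_a$ is the set on which it chooses $h_0$, its error probabilities are:
\begin{equation*}
	\pI(a)=1-\int_{A_a}f_0\,dy, \qquad \pII(a)=\int_{A_a}f_1\,dy.
\end{equation*}
Its risk when the true prior is $p$ is:
\begin{equation}
\label{eq:risk}
	\tilde J(p,a)=c_{10}\,p\,\pI(a)+c_{01}(1-p)\,\pII(a).
\end{equation}

\begin{definition}
As in \cite{VV2008}, the Bayes risk is $J(p)=\tilde J(p,p)$, and the Bayes risk error is $d(p,a)=\tilde J(p,a)-J(p)$.
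\end{definition}

Give each observation a weight and a break-even prior:
\begin{equation*}
	w=c_{10}f_0+c_{01}f_1, \qquad T=c_{01}f_1/w.
\end{equation*}
Observations with $w=0$ have probability zero under both hypotheses and are discarded. The test chooses $h_1$ when $T>a$ and $h_0$ when $T<a$. Thus $A_a$ grows with $a$, and its total weight is the nondecreasing function:
\begin{equation}
\label{eq:G}
	G(a)=\int_{A_a}w\,dy=c_{10}\left(1-\pI(a)\right)+c_{01}\,\pII(a).
\end{equation}

\begin{lemma}
\label{lem:move}
For any $a,b\in[0,1]$ there is a number $\tau=\tau(a,b)$ in the closed interval between them such that, for all $p$:
\begin{equation}
\label{eq:move}
	d(p,b)-d(p,a)=(\tau-p)\left(G(b)-G(a)\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may take $a<b$. The decision changes only on $S=A_b\setminus A_a$, where $a\le T\le b$. By \eqref{eq:risk}:
\begin{equation}
\label{eq:integral}
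	d(p,b)-d(p,a)=\int_S\left[c_{01}(1-p)f_1-c_{10}\,p\,f_0\right]dy=\int_S(T-p)\,w\,dy.
\end{equation}
The weight of $S$ is $G(b)-G(a)$. Let $\tau$ be the $w$-weighted mean of $T$ over $S$, or $\tau=a$ if that weight is zero.
\end{IEEEproof}

The two theorems of \cite{VV2008} now follow, independently of each other. We keep their numbering.

\begin{theorem}
\label{thm:p}
The function $d$ is non-negative, and $d(\cdot,a)$ is convex and continuous on $(0,1)$. If $G$ is strictly increasing, then the convexity is strict and $d(p,a)>0$ whenever $a\ne p$.
\end{theorem}

\begin{IEEEproof}
Since $d(p,p)=0$, \eqref{eq:move} gives $d(p,a)=(\tau-p)(G(a)-G(p))\ge0$. If $G$ is strictly increasing and $a\ne p$, then \eqref{eq:move} applied to $a$ and the midpoint $a'=(p+a)/2$ gives $d(p,a)>d(p,a')\ge0$.

Let $X$ be a random variable in $[0,1]$ with mean $m$. The difference $d(p,a)-d(p,m)$ is affine in $p$, so:
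\begin{equation}
\label{eq:mean}
	E[d(X,a)]=d(m,a)+E[d(X,m)].
\end{equation}
Taking $X$ to be two-valued gives both convexity claims, and convexity implies continuity on $(0,1)$.
\end{IEEEproof}

The proof of the main theorem in \cite{VV2008} takes the following as a property of deterministic tests:
\begin{equation}
\label{eq:regular}
	\frac{d\pI(a)}{da}<0<\frac{d\pII(a)}{da}, \qquad 0<a<1.
\end{equation}
We state it as a hypothesis because the conclusion can fail without one (Section~\ref{sec:example:two}). That proof also needs $0<p<1$; for $p\in\{0,1\}$ the minimum lies at an endpoint.

\begin{theorem}
\label{thm:a}
Assume \eqref{eq:regular} and let $p\in(0,1)$. The only stationary point of $d(p,\cdot)$ in $(0,1)$ is $a=p$, and it is the strict global minimum.
\end{theorem}

\begin{IEEEproof}
Divide \eqref{eq:move} by $b-a$ and let $b\to a$. Then $\tau\to a$, so:
\begin{equation}
\label{eq:derivative}
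	\frac{\partial d(p,a)}{\partial a}=(a-p)\,G'(a).
\end{equation}
By \eqref{eq:G} and \eqref{eq:regular}, $G'(a)>0$. The derivative therefore has the sign of $a-p$.
\end{IEEEproof}

This completes the proof of the main theorem. Since Lemma~\ref{lem:move} assumes nothing about the likelihoods, it also settles the case in which \eqref{eq:regular} fails. A stationary point here means a point of $(0,1)$ at which the derivative exists and is zero.

\begin{theorem}
\label{thm:general}
For arbitrary likelihoods and $p\in(0,1)$, the stationary points of $d(p,\cdot)$ are the global minimizer $a=p$ together with the stationary points of $G$. Hence $d(p,\cdot)$ has a unique stationary point for every $p\in(0,1)$ if and only if $G$ has none.
\end{theorem}

\begin{IEEEproof}
If $a\ne p$, the factor $\tau-p$ in \eqref{eq:move} has a nonzero limit as $b\to a$. The difference quotient of $d(p,\cdot)$ at $a$ thus tends to zero exactly when that of $G$ does. At $a=p$, \eqref{eq:integral} gives:
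\begin{equation*}
	0\le\frac{d(p,b)}{|b-p|}\le\int_{\{0<|T-p|\le|b-p|\}}w\,dy.
\end{equation*}
The right side tends to zero as $b\to p$, because $w$ is integrable and the domain shrinks to the empty set.
\end{IEEEproof}

\section{Low-Rate Quantization}
\label{sec:lowrate}

Let the prior be a random variable $P$ with density $f$ on $[0,1]$. A quantizer $v$ maps regions $\mathcal R_1,\ldots,\mathcal R_K$ to points $a_1<\cdots<a_K$ in $(0,1)$. Its mean Bayes risk error (MBRE) is $D=E[d(P,v(P))]$. The two known conditions for minimizing $D$ can be read off from Section~\ref{sec:bre}.

\subsection{Nearest Neighbor Condition}
\label{sec:lowrate:nearest}

Fix the points, and put $b_0=0$, $b_K=1$, and $b_j=\tau(a_j,a_{j+1})\in[a_j,a_{j+1}]$ for $0<j<K$. By \eqref{eq:move}, $d(p,a_{j+1})-d(p,a_j)$ is a non-negative multiple of $b_j-p$. For $p\in[b_{k-1},b_k]$, it is at most zero when $j<k$ and at least zero when $j\ge k$. So $a_k$ is a best representative on $[b_{k-1},b_k]$.

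If $G$ is strictly increasing, $a_k$ is the only best representative in the interior of that interval. Since $Tw=c_{01}f_1$, the boundaries are then:
\begin{equation}
\label{eq:boundary}
	b_k=\frac{c_{01}\left(\pII(a_{k+1})-\pII(a_k)\right)}{G(a_{k+1})-G(a_k)},
\end{equation}
which is \cite[eq.~(9)]{VV2008}. The reading of a boundary as a weighted mean corresponds to the dual expectations property of Lyu, Suen, and Zhang \cite{LSZ2023}.

\subsection{Centroid Condition}
\label{sec:lowrate:centroid}

Fix a region $\mathcal R_k$ of positive probability, and apply \eqref{eq:mean} to the conditional law of $P$ on it. Only the term $d(m,a)$ depends on $a$, so a best point is:
\begin{equation}
\label{eq:centroid}
	a_k=E[P\mid P\in\mathcal R_k].
\end{equation}
It is the only one if $G$ is strictly increasing. Under \eqref{eq:regular}, Theorem~\ref{thm:a} shows that it is the only solution of the stationarity equation \cite[eq.~(12)]{VV2008}. Formula \eqref{eq:centroid} was found for Gaussian likelihoods in \cite{VV2008}. The general case is given in \cite[Sec.~III-A]{RVG2012}, and \eqref{eq:mean} is the usual identity for Bregman centroids \cite{BMDG2005}.

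\section{High-Rate Quantization}
\label{sec:highrate}

The high-rate formula of \cite{VV2008} is presented there as an approximation. Boutoille and Pag\`es \cite{BP2026} prove a limit theorem of this kind in every dimension, for Bregman divergences whose generator has a continuous, positive definite, and suitably bounded Hessian. In the present scalar setting, Lemma~\ref{lem:move} lets the classical argument by point densities and H\"older's inequality \cite{GN1998} be carried out with no Taylor expansion.

Suppose that $G$ is absolutely continuous on $(0,1)$, with derivative $g$. As $G$ is monotone and bounded, this holds whenever $G$ is differentiable throughout $(0,1)$. Summing \eqref{eq:move} over finer and finer subdivisions gives:
\begin{equation}
\label{eq:schervish}
	d(p,a)=\int_p^a(t-p)\,g(t)\,dt, \qquad p,a\in(0,1).
\end{equation}
Let $D^*(K)$ be the infimum of the MBRE over quantizers with at most $K$ points.

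\begin{theorem}
\label{thm:highrate}
If $G$ is absolutely continuous on $(0,1)$, then for every density $f$:
\begin{equation}
\label{eq:highrate}
	\lim_{K\to\infty}24K^2D^*(K)=\left(\int_0^1(fg)^{1/3}\,dx\right)^3.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By Section~\ref{sec:lowrate:nearest}, it is enough to consider quantizers with interval regions and $b_{k-1}\le a_k\le b_k$. The points $a_k$ and $b_k$ cut $[0,1]$ into at most $2K$ intervals $I$, each represented by one of its endpoints. By \eqref{eq:schervish}, $D=\sum_I\Delta(I)$, where $\Delta(I)$ is the integral of $|t-p|f(p)g(t)$ over one of the two triangles into which the diagonal $t=p$ divides $I\times I$.

Define the step function $\phi=6\Delta(I)/|I|^3$ on $I$. The integral of $|t-p|$ over either triangle is $|I|^3/6$, so for $x\in I$:
\begin{equation*}
	|\phi(x)-f(x)g(x)|\le\frac{6}{|I|^2}\iint_{I\times I}\big(|f(p)-f(x)|\,g(t)+f(x)\,|g(t)-g(x)|\big)\,dp\,dt.
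\end{equation*}
By the Lebesgue differentiation theorem, $\phi\to fg$ almost everywhere along any sequence of partitions whose mesh tends to zero, whichever triangles are used.

For the lower bound, take any quantizer for each $K$, and cut its intervals further at the multiples of $1/\lceil\sqrt K\rceil$. Give each piece the triangle lying inside that of its parent, so that $\sum_I\Delta(I)$ does not increase. There are now $n\le2K+\sqrt K$ intervals, and the mesh tends to zero. By H\"older's inequality:
\begin{equation*}
	6n^2D\ge\Big(\sum_I\left(6\Delta(I)\right)^{1/3}\Big)^3=\left(\int_0^1\phi^{1/3}\,dx\right)^3.
\end{equation*}
Fatou's lemma shows that the lower limit of $24K^2D$ is at least the right side of \eqref{eq:highrate}.

For the upper bound, fix $\epsilon>0$, and put $\rho=(fg)^{1/3}+\epsilon(1+f+g)$ and $\Lambda=\int_0^1\rho\,dx$. This integral is finite because $(fg)^{1/3}\le1+f+g$. Choose the $2K$ intervals so that $\rho$ has integral $\Lambda/(2K)$ on each. The mesh tends to zero because $\rho\ge\epsilon$. Let $\bar\rho$ equal, on each $I$, the average of $\rho$ over $I$. Then $|I|=\Lambda/(2K\bar\rho)$, and:
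\begin{equation*}
	24K^2D=\Lambda^2\int_0^1\frac{\phi}{\bar\rho^2}\,dx.
\end{equation*}
The integrand is at most $6/\epsilon^2$, since $\Delta(I)\le|I|\int_If\int_Ig$ and $f,g\le\rho/\epsilon$. It converges almost everywhere to $fg/\rho^2\le\rho$. By bounded convergence, the limit of $24K^2D$ is at most $\Lambda^3$. Letting $\epsilon\to0$ finishes the proof.
\end{IEEEproof}

For smooth error probabilities, the function $B$ of \cite{VV2008} is $\frac12\partial^2d/\partial p^2=g/2$. Thus \eqref{eq:highrate} confirms the expression $\|Bf\|_{1/3}/(12K^2)$ of \cite[eq.~(19)]{VV2008}.

\section{Examples}
\label{sec:example}

\subsection{Gaussian Likelihoods}
\label{sec:example:gauss}

Let $f_0$ and $f_1$ be Gaussian with means $0$ and $\mu>0$ and common variance $\sigma^2$. The test chooses $h_0$ below a threshold $y_a$, and:
\begin{equation*}
	y_a=\frac{\mu}{2}+\frac{\sigma^2}{\mu}\ln\frac{c_{10}a}{c_{01}(1-a)}, \qquad G'(a)=\frac{\sigma^2\,w(y_a)}{\mu\,a(1-a)}.
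\end{equation*}
Both densities are positive and $dy_a/da>0$, so \eqref{eq:regular} holds and all of the results above apply.

\subsection{A Second Stationary Point}
\label{sec:example:two}

Take unit costs and $y\in[0,1]$, with:
\begin{equation*}
	f_0(y)=24(1-y)\left(y-\tfrac12\right)^2, \qquad f_1(y)=24y\left(y-\tfrac12\right)^2.
\end{equation*}
Then $T(y)=y$ and $G'(a)=24(a-\frac12)^2$. Ties have probability zero, the error probabilities are strictly monotone polynomials, and $J$ is strictly concave by Theorem~\ref{thm:p}. Nevertheless, \eqref{eq:derivative} vanishes at $a=\frac12$ as well as at $a=p$. Smoothness and strict concavity therefore cannot replace \eqref{eq:regular} in Theorem~\ref{thm:a}.

\subsection{Local Optimality}
\label{sec:example:local}

It is argued in \cite[Sec.~III-C]{VV2008} that the two conditions of Section~\ref{sec:lowrate} guarantee a local optimum when $f$ is positive and continuous. We do not reprove this further claim, because its familiar failure for squared error carries over. With unit costs, $f_0(y)=2(1-y)$, and $f_1(y)=2y$ on $[0,1]$, we have $g=2$ and $d(p,a)=(a-p)^2$.

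Let $f\ge\frac12$ be continuous and symmetric about $\frac12$, with $f(\frac12)>4$. Then $s=E|P-\frac12|\ge\frac18$. For $K=2$, with boundary $b$ and centroids $a_1(b)$ and $a_2(b)$:
\begin{equation*}
	D'(b)=f(b)\,(a_2-a_1)\,(2b-a_1-a_2).
\end{equation*}
At $b=\frac12$ both conditions hold, and $a_1'=a_2'=2sf(\frac12)>1$. The last factor thus passes from positive to negative, so $D$ has a strict local maximum there along this curve of quantizers.

\section{Conclusion and Future Work}
\label{sec:conc}

We have shown that the unique stationary point theorem for Bayes risk error follows from adding up the cost of the decisions that change between two thresholds. The resulting identity \eqref{eq:move} holds for all likelihoods. It identifies the exact condition under which the theorem is true, and it yields the design conditions and the high-rate formula for quantized priors.

The argument uses the fact that binary decision regions are nested. With three or more hypotheses they are not, and an equally simple description of the stationary points for arbitrary likelihoods would be of interest.

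\end{document}
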